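# THE EXACT RATE OF TRUNCATED SERIES INSTRUMENTAL VARIABLES ESTIMATION WHEN THE INSTRUMENT ENTERS NONLINEARLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz (2014) estimates a nonparametric instrumental variables model by solving an exactly identified system with $N$ series terms and keeping the first $J$ coefficients. His nearly optimal rate requires a nearly diagonal operator. This paper determines what the estimator can achieve in a class of models that violate this requirement. The models are mildly ill-posed, the basis consists of cosines or Legendre polynomials, and a diagonal kernel is composed with a smooth, increasing, nonlinear function of the instrument. Let $r$ be the degree of ill-posedness, $s>1$ the smoothness of the structural function, and $a=2r+2s+1$, so that the optimal rate is $n^{-s/a}$. Among lengths $J\le N=o(n^{1/(2r+3)})$, the best rate of the estimator is exactly $n^{-(s/a)(1-1/a)}$, however slight the nonlinearity. Up to a logarithmic factor, the lower bound holds for almost every structural function under a product measure, even if both lengths are chosen with knowledge of that function and the data. In analytic designs, Horowitz's empirical choice of $N$ gives at best a logarithmic rate. With suitable lengths, adding any fixed proportion of extra instruments before truncating restores the optimal rate.

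Key words: Ill-posed inverse problem, series estimation, exact identification, lower bound, random matrix

JEL Classification: C13, C14, C26

## 1. INTRODUCTION

This paper asks how accurately an exactly identified series estimator can recover the function $g$ in

$$Y=g(X)+U;\qquad E(U\mid W)=0. \tag{1.1}$$

Here $X$ is a possibly endogenous regressor, $W$ is an instrument, and a random sample of $(Y,X,W)$ of size $n$ is observed.

Horowitz (2014) proposed a two-stage estimator. The first stage fits $N$ basis functions of $X$ with the same $N$ basis functions of $W$ as instruments. The second discards all but the first $J$ coefficients. He gave empirical rules for choosing both lengths and obtained a rate within a factor of $(\log n)^{1/2}$ of the optimal one. Unlike earlier adaptive methods, his does not assume that the singular functions of the operator are known. It does assume that the operator is nearly diagonal in the chosen basis. The natural improvement would be to remove this assumption, perhaps with better rules for the lengths.

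This paper shows that the assumption cannot be removed and finds the exact loss. We begin with a diagonal kernel, such as one from Horowitz's Monte Carlo design, and let $X$ depend on $W$ through a smooth, increasing function $T(W)$. This changes neither the degree of ill-posedness $r$ nor the optimal rate $n^{-s/a}$, where $s$ is the smoothness of $g$ and $a=2r+2s+1$. Under the assumptions of Section 3.2, the following hold for every nonlinear $T$.

1. If $N$ grows at least like a power of $n$ and satisfies Horowitz's restriction $N^{2r+3}/n\to0$, the first-stage estimator diverges. Truncation nonetheless makes it consistent.
2. Under the same restriction, the best rate of the truncated estimator is $n^{-s(a-1)/a^2}$. Choosing $N$ and $J$ to minimize the realized error improves this by at most a logarithmic factor.
3. If $T$ and the density of $W$ are analytic, the empirical rule for $N$ treats the problem as severely ill-posed. The resulting rate is at best $(\log n)^{-s}$.
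4. If the first stage uses $(1+\gamma)N$ instruments for any fixed $\gamma>0$, the truncated estimator attains $n^{-s/a}$ with suitable lengths.

The second statement is the main result. None of these results contradicts Horowitz's theorems, because near-diagonality fails when $T$ is nonlinear.

Section 2 describes the estimator and related work. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The appendix contains the proofs. References to Horowitz's assumptions use the numbering of cemmap working paper CWP30/13.

## 2. BACKGROUND

### 2.1 The Estimation Problem

Let $(X,W)$ have density $f_{XW}$ on $[0,1]^2$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. Define

$$(Ah)(w)=\int_0^1h(x)f_{XW}(x,w)\,dx .$$

Then (1.1) says that $(Ag)(w)=E(Y\mid W=w)f_W(w)$.

Let $\{\psi_j\}$ be an orthonormal basis, $\mathcal P_J$ the span of its first $J$ elements, and $P_J$ the orthogonal projection onto $\mathcal P_J$. Put $b_j=\langle g,\psi_j\rangle$ and $g_J=P_Jg$. Let $A_J$ be the restriction of $P_JA$ to $\mathcal P_J$, and let $\hat A_J$ be its sample analog. The sieve measure of ill-posedness is

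$$\rho_J=\sup_{h\in\mathcal P_J}\|h\|/\|Ah\| .$$

### 2.2 The Two-Stage Series Estimator

The first-stage estimator $\tilde g_N$ is the element of $\mathcal P_N$ that solves

$$\sum_{i=1}^n[Y_i-\tilde g_N(X_i)]\psi_j(W_i)=0;\qquad j=1,\dots,N. \tag{2.1}$$

The second-stage estimator is

$$\hat g_{N,J}=P_J\tilde g_N;\qquad 1\le J\le N. \tag{2.2}$$

Horowitz writes $J_n$ for $N$. His assumption 6(i) requires $\rho_N^2N^3/n\to0$. The first inequality of his assumption 5(iv) is the near-diagonality condition. By homogeneity, it says that for some $\varepsilon>0$,

$$\|(A-A_J)h\|\le CJ^{-1-\varepsilon}\rho_J^{-1}\|h\|\quad\text{for all }h\in\mathcal P_J. \tag{2.3}$$

This implies that $\sigma_{\min}(A_J)$, the smallest singular value of $A_J$, is asymptotically equivalent to $\rho_J^{-1}$. Accordingly, he estimates $\rho_J$ by $\hat\rho_J=1/\sigma_{\min}(\hat A_J)$ and uses the first-stage length

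$$\hat N=\min\{J:\hat\rho_J^2J^{3.5}\ge n\}. \tag{2.4}$$

We read his rule as a first crossing, which is how he describes its population version.

### 2.3 Review of Related Literature

Chen and Reiss (2011) derived minimax rates under a link condition that compares $\|Ah\|$ with a weighted norm of $h$. Upper bounds for series estimators use further conditions on the instrument basis. Examples are (2.3), the extended link condition of Johannes and Schwarz (2010), and the conditions of Chen and Christensen (2018) and Chen, Christensen, and Kankanala (2021). Chen and Christensen also report that simulations often favor more instruments than regressors. To our knowledge, the rate of (2.2) has not been determined in a model where such conditions fail.

Several ingredients of our argument have precedents. Seidman (1980) showed that projection methods can diverge in deterministic inverse problems. Adcock, Hansen, and Poon (2013) studied the instability of square sections and its removal by oversampling. Caporale and Petillot (2017) discuss the sampling of warped signals. Phillips (1989) showed, in models of fixed dimension, that unidentified coefficients alter the distribution of estimators of identified ones. In our models $g$ is identified, but a positive fraction of the directions in (2.1) behave as if they were not.

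Szarek (1991) found the order of the small singular values of a standard Gaussian matrix. Sankar, Spielman, and Teng (2006) bounded the inverse of a shifted square Gaussian matrix, and Tikhomirov (2016) treated shifted rectangular matrices. Our lower bound needs estimates in the opposite direction to these last two, for a matrix with a large mean and dependent entries. Lemmas 6 and 7 provide them.

## 3. MAIN RESULTS

### 3.1 Description of the Mechanism

This subsection is heuristic. Consider the cosine basis. The function $\cos[j\pi T(w)]$ has local frequency $jT'(w)$. A nonlinear increasing map of $[0,1]$ onto itself has $T'<1$ on some interval. Instruments that are concentrated on this interval and have frequency near $N$ are almost uncorrelated with all $N$ regressors. Therefore, of order $N$ equations in (2.1) have coefficients that are essentially sampling noise.

A square noise matrix of this size has smallest singular value of order $(nN)^{-1/2}$. In a typical direction, the error in the equations consists of noise of order $n^{-1/2}$ and omitted series terms of order $N^{-a/2}$. Thus $\|\tilde g_N-g\|^2$ should be of order $nv_N$, where

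$$v_N=N/n+N^{1-a}. \tag{3.1}$$

This large error lies at high frequencies, which truncation removes. However, sampling errors of order $n^{-1/2}$ in $\hat A_N$ transmit it to every low-frequency equation. These equations therefore have noise variance $v_N$ instead of $1/n$. The minimum of $v_N$ is of order $n^{-(a-1)/a}$, so the estimator behaves like an optimal one based on $n^{1-1/a}$ observations.

### 3.2 Formal Results

We make the following assumptions.

**Assumption 1:** Either $\psi_1=1$ and $\psi_j(x)=\sqrt2\cos[(j-1)\pi x]$ for $j\ge2$, or $\psi_j$ is the orthonormal Legendre polynomial of degree $j-1$ on $[0,1]$. Set $\tau=0$ in the first case and $\tau=1/2$ in the second, so that $\sup_x|\psi_j(x)|\le Cj^\tau$.

**Assumption 2:** $f_{XW}(x,w)=f_0[x,T(w)]f_W(w)$, where:

(i) $f_0(x,z)=\sum_j\lambda_j\psi_j(x)\psi_j(z)$ is positive and Lipschitz continuous on $[0,1]^2$. Moreover, $\lambda_1=1$, and $j^r|\lambda_j|$ is bounded away from $0$ and $\infty$ for some $r>1+2\tau$.

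(ii) $T$ and $f_W$ are infinitely differentiable on $[0,1]$, with $T(0)=0$, $T(1)=1$, $T'>0$, and $f_W>0$. With the cosine basis, the odd-order derivatives of $T'$ and $f_W$ vanish at $0$ and $1$.

**Assumption 3:** $E(U\mid W)=0$. For some finite $C_U$, the density of $U$ conditional on $(X,W)$ is bounded by $C_U$, and $E[\exp(|U|/C_U)\mid X,W]\le C_U$.

**Assumption 4:** $g$ belongs to $\mathcal G=\{g:\|g-g_J\|\le C_gJ^{-s}\text{ for all }J\}$, where $s>1$.

Define $\Lambda$ by $\Lambda\psi_j=\lambda_j\psi_j$. Then $Ah=f_W\cdot(\Lambda h)\circ T$, so $\|Ah\|\asymp\|\Lambda h\|$. Hence $A$ is one-to-one, $\rho_J\asymp J^r$, and the link condition holds in both directions for every $T$. The corresponding optimal rate of Chen and Reiss (2011) is $n^{-s/a}$.

For the lower bounds, hold the distribution of $(U,X,W)$ fixed and let $P_g$ denote probability when the structural function is $g$. Let $\mu$ be any probability measure on $\mathcal G$ under which the variables

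$$\zeta_j=j^{s+1/2}b_j$$

are independent, have uniformly bounded densities, and have absolute values bounded away from $0$ and $\infty$. Put $P_\mu=\int P_g\,d\mu(g)$. A lower bound under $P_\mu$ implies the same bound for the worst case in $\mathcal G$.

Let $\bar N=\bar N_n\to\infty$ be any sequence of integers with $\bar N^{2r+3}/n\to0$. This is Horowitz's assumption 6(i). The first theorem gives the rate for each first-stage length.

**Theorem 3.1:** Let assumptions 1-4 hold. Let $N$ be non-stochastic with $n^\varepsilon\le N\le\bar N$ for some $\varepsilon>0$.

(i) If $J\asymp v_N^{-1/a}$, then uniformly over $\mathcal G$,

$$\|\hat g_{N,J}-g\|=O_p(v_N^{s/a}),\qquad\|\tilde g_N-g\|=O_p[(nv_N)^{1/2}].$$

(ii) If $T$ is nonlinear, both orders are exact:

$$\lim_{c\downarrow0}\limsup_{n\to\infty}P_\mu\Big[\min_{J\le N}\|\hat g_{N,J}-g\|\le cv_N^{s/a}\ \text{ or }\ \|\tilde g_N-g\|\le c(nv_N)^{1/2}\Big]=0.\quad\blacksquare$$

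The next theorem is the main result. Define

$$d_n=n^{-s(a-1)/a^2}=n^{-2s(r+s)/(2r+2s+1)^2}.$$

**Theorem 3.2:** Let assumptions 1-4 hold, and let $T$ be nonlinear.

(i) If $N\asymp n^{1/a}$ and $J\asymp n^{(a-1)/a^2}$, then $\|\hat g_{N,J}-g\|=O_p(d_n)$ uniformly over $\mathcal G$. Conversely,

$$\lim_{c\downarrow0}\limsup_{n\to\infty}\max_{N\le\bar N}P_\mu\Big[\min_{J\le N}\|\hat g_{N,J}-g\|\le cd_n\Big]=0.$$

(ii) There is a $c>0$ such that for $\mu$-almost every $g$,

$$P_g\Big[\min_{J\le N\le\bar N}\|\hat g_{N,J}-g\|\ge c\,d_n(\log n)^{-s/a}\Big]\to1.\quad\blacksquare$$

The minimum in part (ii) is inside the probability, so the bound applies to every rule for choosing $J\le N\le\bar N$. The rate $d_n$ is slower than the optimal rate by the factor $n^{s/a^2}$. This exponent does not depend on how close $T$ is to the identity, although the constants do.

### 3.3 Choosing the First Stage in Applications

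The rule (2.4) falls well short of $d_n$.

**Theorem 3.3:** Let assumptions 1-4 hold, and let $T$ be nonlinear.

(i) $\sigma_{\min}(A_J)$ decreases faster than every power of $J$, and $P(\hat N\le n^\varepsilon)\to1$ for every $\varepsilon>0$.

(ii) Suppose also that $T$ and $f_W$ are real analytic on $(0,1)$. Then $\sigma_{\min}(A_J)\le Ce^{-cJ}$ and $P(\hat N\le C\log n)\to1$ for some $c,C>0$. For $\mu$-almost every $g$, with probability approaching 1, every element of $\mathcal P_{\hat N}$ is at distance at least $c(\log n)^{-s}$ from $g$. $\blacksquare$

Part (i) shows that (2.3) fails for every nonlinear $T$. Part (ii) shows that $A_J$ can be exponentially ill-conditioned although $\rho_J\asymp J^r$. Rapid growth of $\hat\rho_J$, which Horowitz finds in his Engel curve data, therefore does not by itself establish severe ill-posedness.

A small change to the first stage removes the loss. Let $\tilde g_N^K$ be the two-stage least squares estimator with regressors $\psi_1(X),\dots,\psi_N(X)$ and instruments $\psi_1(W),\dots,\psi_K(W)$.

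**Theorem 3.4:** Let assumptions 1-4 hold. There is a $c_T>0$, depending only on $T$ and the basis, with the following property. Fix any $\gamma>0$. If $N\asymp n^{1/a}$, $K=\lceil(1+\gamma)N\rceil$, $J\asymp N$, and $J\le c_TN$, then uniformly over $\mathcal G$,

$$\|P_J\tilde g_N^K-g\|=O_p(n^{-s/a}).\quad\blacksquare$$

## 4. AN EXAMPLE

Experiment 2 of Horowitz's Monte Carlo study is based on

$$f_0(x,z)=1+1.2\sum_{j\ge1}j^{-2}\cos(j\pi x)\cos(j\pi z).$$

This function is continuous, piecewise quadratic, and at least $1-\pi^2/10>0$. It satisfies assumption 2(i) with $r=2$. Keep $W$ uniform, and set

$$T(w)=w+(\eta/\pi)\sin(\pi w);\qquad0<|\eta|<1.$$

The coefficients of his $g$ are of order $j^{-4}$, so $s=7/2$ and $a=12$. Let $\mu$ multiply them by independent uniform variables on $[0.99,1.01]$. Let $U$ be the sum of $X-E(X\mid W)$ and an independent normal variable. Then assumptions 1-4 hold, and the theorems give the following rates. They are asymptotic statements, not simulation results.

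| Procedure | Order of the $L_2$ error |
|---|---|
| Untruncated $\tilde g_N$, $N\asymp n^{1/12}$ | $n^{1/24}$ (diverges) |
| $N=\hat N$, any $J$ | at least $(\log n)^{-7/2}$ |
| Rule (2.4) with the true $\rho_J$, best $J$ | $n^{-91/360}\approx n^{-0.253}$ |
| Best non-stochastic $N=o(n^{1/7})$, best $J$ | $n^{-77/288}\approx n^{-0.267}$ |
| One percent more instruments, lengths as in Theorem 3.4 | at most $n^{-7/24}\approx n^{-0.292}$ |

With the Legendre basis, assumption 2(i) holds if $\lambda_j=cj^{-r}$ for $j\ge2$, $r>4$, and $c>0$ is small. No boundary conditions on the derivatives of $T$ or $f_W$ are needed in that case.

## 5. CONCLUSIONS

In the models studied here, any nonlinearity in the way the instrument enters makes the exactly identified, truncated series estimator lose a power of $n$. The exponent is exact, and no choice of lengths in Horowitz's range avoids the loss. Truncation combined with proportional overidentification does avoid it.

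The upper bounds use lengths that depend on unknown features of the model, and we have not supplied an empirical rule that attains them. The lower bounds concern (2.1)-(2.2) with $N\le\bar N$. They do not cover splines, penalized estimators, or estimators constrained to a known Sobolev ball.

## APPENDIX

Lemmas 1-5 lead to the proof of Theorem 3.1(i). Lemmas 6-8 and Proposition A.1 give the lower bounds. Theorems 3.3 and 3.4 are proved last.

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $N$, $J$, $k$, or $g$. Inequalities are asserted for all sufficiently large $n$ or $N$. A quantity is $O(N^{-\infty})$ if it is $O(N^{-m})$ for every $m$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $B^+$ the Moore-Penrose inverse.

The determinant of $\hat A_N$ is analytic in the data. It is positive when $n\ge N$, $X_i=W_i$ for all $i$, and these points are distinct. Hence (2.1) has a unique solution almost surely.

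For $\theta\in[0,\pi]$, let $\chi(\theta)=\theta/\pi$ with the cosine basis and $\chi(\theta)=(1-\cos\theta)/2$ with the Legendre basis. Then $h\in\mathcal P_J$ if and only if $h\circ\chi$ is a cosine polynomial of degree less than $J$. Its coefficients and supremum norm are at most $CJ\|h\|$. Summing over dyadic blocks and using $s>1$ gives $\sup_x|g(x)-g_N(x)|\le C$.

Define $\phi$ by $T\circ\chi=\chi\circ\phi$. It extends to a smooth odd function with $\phi(\theta+2\pi)=\phi(\theta)+2\pi$ and $1/\kappa\le\phi'\le\kappa$ for some $\kappa\ge1$. For cosines, this follows from the boundary conditions. For Legendre polynomials, it follows from

$$e^{i\phi(\theta)/2}=\cos(\theta/2)\Big[\frac{1-T(w)}{1-w}\Big]^{1/2}+i\sin(\theta/2)\Big[\frac{T(w)}w\Big]^{1/2};\qquad w=\chi(\theta).$$

In both cases, $f_W\circ\chi$ and $T'\circ\chi$ extend to smooth, even, periodic functions.

Let $Z=T(W)$ have density $f_Z$. For $q\in L_2[0,1]$, put $q^\circ=(q/f_Z)\circ T$. Then $\|q^\circ\|\asymp\|q\|$ and

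$$E[q^\circ(W)h(X)]=\langle q,\Lambda h\rangle. \tag{A.1}$$

Let $\mathcal Q_N=\{q:q^\circ\in\mathcal P_N\}$, with orthogonal projection $Q_N$. This space represents the first $N$ instruments.

**Lemma 1:** If $K\ge2\kappa L$, then $\|(I-Q_K)P_L\|$ and $\|(I-P_K)Q_L\|$ are $O(K^{-\infty})$.

*Proof:* Let $h\in\mathcal P_L$ have norm 1. Then $h^\circ\circ\chi$ is a fixed smooth, even, periodic function times a combination of the functions $\cos(j\phi)$, $j<L$, with coefficients $O(L)$. For $l\ge K$, the phases $l\theta\pm j\phi(\theta)$ have first derivative at least $l/2$ and higher derivatives $O(l)$. By repeated integration by parts, the $l$th Fourier coefficient of $h^\circ\circ\chi$ is $O(l^{-\infty})$. Thus $h^\circ$ is within $O(K^{-\infty})$ of $\mathcal P_K$, which proves the first bound. The second follows in the same way with $\phi^{-1}$ in place of $\phi$. Q.E.D.

**Lemma 2:** Let $T$ be nonlinear.

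(i) There are at least $cN$ orthonormal functions $u_i\in\mathcal Q_N$ and points $z_i\in[0,1]$ such that

$$\|P_Nu_i\|=O(N^{-\infty}),\qquad\int(z-z_i)^2u_i(z)^2dz\le C/N.$$

(ii) If $T$ and $f_W$ are analytic on $(0,1)$, some unit vector $u\in\mathcal Q_N$ satisfies $\|P_Nu\|\le Ce^{-cN}$.

*Proof:* The mean of $\phi'$ on $[0,\pi]$ is 1, and $\phi'$ is not constant. Hence $\phi'\le1-8\beta$ on a nondegenerate closed interval $I_0\subset(0,\pi)$, for some $\beta\in(0,1/8)$. Fix an interior point $\theta_0$ of $I_0$. Put

$$H(\theta)=1-(\cos\theta-\cos\theta_0)^2/4,\qquad m=\lfloor\beta N\rfloor,\qquad\nu=N-1-3m.$$

Let $d=\lceil c_0N\rceil\le m$, with $c_0$ chosen below. Let $\mathcal U$ be the $d$-dimensional space of functions $u$ such that

$$u^\circ[\chi(\theta)]=\cos(\nu\theta)H(\theta)^mp(\cos\theta) \tag{A.2}$$

for a polynomial $p$ of degree less than $d$. All frequencies in (A.2) lie between $(1-7\beta)N$ and $N-1$, so $\mathcal U\subset\mathcal Q_N$.

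Choose intervals $I_2\subset I_1$ around $\theta_0$, compactly contained in the interior of $I_0$, such that the minimum of $H$ on $I_2$ exceeds its supremum on $[0,\pi]\setminus I_1$. Chebyshev's bound on the growth of polynomials gives $\sup_{[-1,1]}|p|\le C^d\sup_{\cos I_2}|p|$. If $c_0$ is small, it follows that $|H^mp|\le e^{-cN}\sup|H^mp|$ outside $I_1$. Since $\nu>3m$, multiplication by $\cos(\nu\theta)$ exactly halves the squared $L_2(d\theta)$ norm of $H^mp$. Therefore (A.2) is at most $Ce^{-cN}\|u\|$ in absolute value outside $I_1$.

For $j\le N$,

$$\langle u,\psi_j\rangle=\int_0^\pi u^\circ[\chi(\theta)]\,\psi_j\{\chi[\phi(\theta)]\}\,f_W[\chi(\theta)]\chi'(\theta)\,d\theta. \tag{A.3}$$

Inserting a smooth cutoff that equals 1 on $I_1$ and is supported in $I_0$ causes an exponentially small error. Expand both cosine polynomials. Every resulting phase has derivative at least $\beta N$ in absolute value on $I_0$. Integration by parts gives $\|P_Nu\|=O(N^{-\infty})\|u\|$ on $\mathcal U$.

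Define $t(z)=\cos\theta$, where $z=T[\chi(\theta)]$. Let $P_{\mathcal U}$ project onto $\mathcal U$. Let $u_i$ be orthonormal eigenvectors of $P_{\mathcal U}\,t\,P_{\mathcal U}$ in $\mathcal U$, with eigenvalues $t_i$. Multiplication by $t$ raises the degree of $p$ by one. Hence $(I-P_{\mathcal U})\,t\,P_{\mathcal U}$ has rank and norm at most 1, and

$$\sum_{i=1}^d\|(t-t_i)u_i\|^2\le1.$$

At least half of the terms are at most $2/d$. Retain these $u_i$. By concentration on $I_1$, $t_i=\int tu_i^2$ lies in $\cos I_0$. Thus $t_i=t(z_i)$ for a point $z_i$ in a fixed compact subset of $(0,1)$. Since $t$ is strictly monotone with nonzero derivative on $(0,1)$, we have $|z-z_i|\le C|t(z)-t_i|$. This proves (i).

For (ii), take $p=1$, so that $\|u\|\ge N^{-C}$. The part of (A.3) outside $I_0$ is exponentially small. It remains to bound

$$\int_{I_0}e^{i\nu\theta\pm il\phi(\theta)}H(\theta)^mf_W[\chi(\theta)]\chi'(\theta)\,d\theta;\qquad0\le l<N.$$

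Replace $I_0$ by the other three sides of a rectangle of small fixed height $y_0$ above it. At height $y$, the exponential factor has modulus at most $e^{-\beta Ny}$, and $|H(\theta+iy)|\le H(\theta)+Cy^2$. On the top side, the integrand is at most $C\exp[-\beta N(y_0-Cy_0^2)]$. On the vertical sides, $|H|\le1-c$. All three contributions are exponentially small. Q.E.D.

Call a Gaussian vector or matrix *regular* if the covariance matrix of its entries has eigenvalues in $[c,C]$. Its mean is unrestricted. We use three standard facts.

**(G1)** If $(\xi_1,\xi_2)$ is centered and regular, then $\xi_1$ is conditionally regular given $\xi_2$. Its conditional mean is a centered Gaussian vector with expected squared norm at most $C\|\mathrm{Cov}(\xi_1,\xi_2)\|_F^2$.

**(G2)** If $\xi\sim N(0,\Sigma)$, then $P(\|\xi\|^2>2\,\mathrm{tr}\,\Sigma+3k\|\Sigma\|)\le e^{-k}$ (Laurent and Massart 2000, Lemma 1). By a net argument, a centered regular matrix with at most $p$ rows and columns has norm at most $Cp^{1/2}$, except with probability $e^{-p}$.

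**(G3)** A regular vector $\xi\in\mathbb R^p$ has density at most $C^p$. Hence $P(\|\xi\|\le tp^{1/2})\le(Ct)^p$.

**Lemma 3:** Let $B$ be a regular $p\times(p-\ell)$ matrix.

(i) If $\ell=0$, then $P(\|B^{-1}x\|>t)\le C/t$ for each unit vector $x$, and $P(\|B^{-1}\|_F>tp^{1/2})\le C/t$.

(ii) If $\ell\ge4$, then $P(\|B^+\|_F^2>Cp/\ell)\le e^{-\ell}$.

(iii) If $\ell\ge\gamma p$ with $\gamma>0$, then $P(\|B^+\|>C_\gamma p^{-1/2})\le e^{-p}$.

*Proof:* The argument follows Sankar, Spielman, and Teng (2006). For a unit vector $x$, $1/\|(B^+)^*x\|$ is the distance from $Bx$ to $B(x^\perp)$. Conditional on the restriction of $B$ to $x^\perp$, this distance is the norm of a regular vector of dimension $\ell+1$. By (G3),

$$P[(\ell+1)^{1/2}\|(B^+)^*x\|>t]\le(C/t)^{\ell+1}. \tag{A.4}$$

A union bound over a $1/2$-net with at most $5^p$ points gives (iii).

By (A.4), the $L_{\ell/4}$ norm of $\|(B^+)^*x\|^2$ is at most $C/\ell$. Sum over an orthonormal basis and apply Minkowski's and Markov's inequalities to obtain (ii).

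The first claim in (i) is (A.4) for $B^*$. It implies that $P(\|B^{-1}\xi\|>t)\le Cp^{1/2}/t$ for an independent standard normal vector $\xi$. Given $B$, the Paley-Zygmund inequality shows that $\|B^{-1}\xi\|\ge\|B^{-1}\|_F/2$ with probability at least $c$. This gives the second claim. Q.E.D.

Put $V=Y-g_N(X)$, and let $D=O(\bar N)$ be an integer. Let the vector $\Xi$ list the variables $q^\circ(W)\psi_j(X)$, $j\le D$, and $q^\circ(W)V$, as $q$ runs through an orthonormal basis of $\mathcal Q_D$.

**Lemma 4:** On an enlarged probability space, there are a standard normal variable $\zeta_0$ and a regular vector $\mathbb G\sim N(0,E\,\Xi\Xi')$ such that

$$\Big\|(1+\zeta_0n^{-1/2})\,n^{-1/2}\sum_{i=1}^n\Xi_i-n^{1/2}E\,\Xi-\mathbb G\Big\|=o_p(D^{-1/2}).$$

If the entries involving $V$ are omitted, the construction uses only the $(X_i,W_i)$ and independent randomization.

*Proof:* A linear combination of the entries of $\Xi$ has the form $[\alpha(X,Z)+q(Z)V]/f_Z(Z)$, where $\alpha\in\mathcal P_D\otimes\mathcal Q_D$. Its second moment is at most $C(\|\alpha\|^2+\|q\|^2)$. It is at least $c\|q\|^2$, because a bounded conditional density implies $\mathrm{Var}(U\mid X,W)\ge c$. By the triangle inequality and positivity of $f_0$, it is also at least $c\|\alpha\|^2$. This proves regularity.

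We use Theorem 1.1 of Zhai (2018). It states that a normalized sum of $n$ independent, identically distributed, centered vectors in $\mathbb R^d$ with norms at most $b$ is within quadratic Wasserstein distance $5d^{1/2}b(1+\log n)n^{-1/2}$ of the normal distribution with the same covariance.

Here $d\le D(D+1)$ and $\|\Xi\|\le CD^{1+2\tau}(1+|U|)$. Replacing $\Xi$ with $\Xi\,1\{|U|\le\log^2n\}$ changes both the normalized sum and its Gaussian counterpart by $O(n^{-\infty})$ in this distance. Hence $n^{-1/2}\sum_i(\Xi_i-E\,\Xi)$ can be coupled with $\mathbb G_0\sim N(0,\mathrm{Var}\,\Xi)$ with error $O_p(D^{2+2\tau}n^{-1/2}\log^3n)$. This is $o_p(D^{-1/2})$ because $2r+3>5+4\tau$.

Take $\zeta_0$ independent of everything else, and set $\mathbb G=\mathbb G_0+\zeta_0E\,\Xi$. The remaining error is $\zeta_0n^{-1}\sum_i(\Xi_i-E\,\Xi)=O_p(Dn^{-1/2})$. Q.E.D.

Write $\mathbb S=(1+\zeta_0n^{-1/2})n^{-1/2}\sum_i$. The random factor leaves the solution of (2.1) unchanged and makes the Gaussian approximation nondegenerate. For $N\le D$, define $\hat M:\mathcal P_N\to\mathcal Q_N$ and $\hat y\in\mathcal Q_N$ by

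$$\langle q,\hat Mh\rangle=\mathbb S[q^\circ(W)h(X)],\qquad\langle q,\hat y\rangle=\mathbb S[q^\circ(W)V].$$

Then $\delta=\tilde g_N-g_N$ solves $\hat M\delta=\hat y$. By (A.1) and Lemma 4, $\hat M$ and $\hat y$ are within $o_p(D^{-1/2})$ of

$$M=n^{1/2}Q_N\Lambda+G,\qquad y=n^{1/2}Q_N\Lambda(g-g_N)+\xi,$$

where $(G,\xi)$ is centered and regular. The linear functionals of $G$ indexed by $\alpha_1,\alpha_2\in\mathcal P_N\otimes\mathcal Q_N$ have covariance

$$\iint\alpha_1(x,z)\alpha_2(x,z)\,\omega(x,z)\,dx\,dz;\qquad\omega(x,z)=f_0(x,z)/f_Z(z). \tag{A.5}$$

The function $\omega$ is Lipschitz continuous.

Until the end of the proof of Proposition A.1, let $n^\varepsilon\le N\le\bar N$. Define

$$L=\lfloor N/(2\kappa)\rfloor,\qquad\mathcal H=\mathcal P_N\cap\mathcal P_L^\perp,\qquad\mathcal R=\mathcal Q_N\cap\mathcal P_L^\perp.$$

By Lemma 1, $P_L$ maps $\mathcal Q_N$ onto $\mathcal P_L$, so $\dim\mathcal R=\dim\mathcal H=N-L$. Let $R$ project onto $\mathcal R$. The restriction $B$ of $RM$ to $\mathcal H$ is a square regular matrix. Lemma 1 and $R\Lambda P_L=0$ give, for $h\in\mathcal P_N$ and $J\le L$,

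$$P_JMh=n^{1/2}\Lambda P_Jh+P_JGh+O(\|h\|/n), \tag{A.6}$$

$$RMh=B(h-P_Lh)+RGP_Lh. \tag{A.7}$$

When $\|G\|\le CN^{1/2}$, (A.6) implies

$$\|P_Lh\|\le CN^rn^{-1/2}\big(\|P_LMh\|+N^{1/2}\|h\|\big). \tag{A.8}$$

Note that $N^rn^{-1/2}=o(N^{-3/2})$ uniformly over $N\le\bar N$.

**Lemma 5:** Let $J\le L/2$ and $F=P_JG$. Conditional on $RG$, the matrix $F$ is regular, and its conditional mean $\bar F$ satisfies $E\|\bar F\|_F^2\le CJ/N$. Conditional on $(RG,R\xi)$, it is regular, and its conditional mean satisfies $E\|\bar F\|_F^2\le CJ$.

*Proof:* The rows of $F$ are indexed by $Q_N\psi_j$, $j\le J$. These functions are orthogonal to $\mathcal R$ and within $O(N^{-\infty})$ of the $\psi_j$. Hence $(F,RG,R\xi)$ is regular, and we may replace $Q_N\psi_j$ with $\psi_j$ when bounding covariances.

By Jackson's theorem, each $\omega(x,\cdot)$ is uniformly within $C/N$ of an element of $\mathcal P_{L-J}$. The product of that element and $\psi_j$ lies in $\mathcal P_L$ and is orthogonal to $\mathcal R$. Therefore, for $\alpha\in\mathcal P_N\otimes\mathcal R$,

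$$\Big|\iint\psi_l(x)\psi_j(z)\,\alpha\,\omega\Big|\le C\|\alpha\|/N.$$

Summing over the $JN$ entries of $F$ gives $\|\mathrm{Cov}(F,RG)\|_F^2\le CJ/N$.

The covariance of entry $(j,l)$ of $F$ with $\langle q,\xi\rangle$ is the inner product of $\psi_l(x)q(z)$ with $\psi_j(z)\omega(x,z)E(V\mid X=x,Z=z)$. The latter function has norm at most $C$. Bessel's inequality gives $\|\mathrm{Cov}(F,R\xi)\|_F^2\le CJ$. Now apply (G1). Q.E.D.

**Proof of Theorem 3.1(i):** Take $D=N$. Then $M\delta=y+\Delta$, where $\|\Delta\|=o_p(N^{-1/2})(1+\|\delta\|)$. We have $\|y\|=O_p[(nv_N)^{1/2}]$. Also $J=O(N^{1-1/a})$, so $J\le L/2$. Since $P_L\Lambda(g-g_N)=0$, Lemma 1 gives $\|P_Ly\|=O_p(N^{1/2})$ and $\|P_Jy\|=O_p(J^{1/2})$.

By (A.8), $\|P_L\delta\|=o_p(N^{-1})(1+\|\delta\|)$. By (A.7),

$$\delta=P_L\delta+B^{-1}Ry+B^{-1}\Delta_1;\qquad\|\Delta_1\|=o_p(N^{-1/2})(1+\|\delta\|). \tag{A.9}$$

Lemma 3(i), applied conditionally on $\xi$, gives $\|B^{-1}Ry\|=O_p[(nv_N)^{1/2}]$ and $\|B^{-1}\|_F=O_p(N^{1/2})$. Thus $\|\delta\|=O_p[(nv_N)^{1/2}]$, which is the second assertion.

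Both $B^{-1}Ry$ and $B^{-1}$ are functions of $(RG,R\xi)$. Lemma 5 and a conditional second moment calculation give

$$\|FB^{-1}Ry\|=O_p[(Jnv_N)^{1/2}],\qquad\|FB^{-1}\|_F=O_p[(JN)^{1/2}].$$

Together with (A.9) and $\|F\|=O_p(N^{1/2})$, these imply $\|F\delta\|=O_p[(Jnv_N)^{1/2}]$. Now (A.6) yields $\|P_J\delta\|=O_p(J^{r+1/2}v_N^{1/2})$. Adding $\|g-g_J\|\le C_gJ^{-s}$ proves the first assertion. Q.E.D.

In Lemmas 6-8 and Proposition A.1, $T$ is nonlinear and $k$ is an integer with $4\le k\le\log^2n$.

**Lemma 6:** Except with probability $Ce^{-k}$, at least $k$ singular values of $M$ are at most $CkN^{-1/2}$.

*Proof:* Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values. For an integer $\ell\in[k,N^{1/2}]$, put

$$\eta=\ell N^{-1/2},\qquad\Theta=\sum_j\frac{\eta^2}{\sigma_j^2+\eta^2}.$$

Take $u_i$ from Lemma 2. Let $h_i=M^*u_i$, $M_i=(I-u_iu_i^*)M$, and $S_i=\eta^2(M_i^*M_i+\eta^2I)^{-1}$. Partitioned inversion gives

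$$\eta^2\langle u_i,(MM^*+\eta^2I)^{-1}u_i\rangle=\frac{\eta^2}{\eta^2+\langle h_i,S_ih_i\rangle}. \tag{A.10}$$

We have $\|S_i\|\le1$. Since $M^*M-M_i^*M_i$ has rank at most one, $\mathrm{tr}\,S_i\le\Theta+1$.

Lemma 2 gives $\|Eh_i\|=n^{1/2}\|\Lambda P_Nu_i\|\le1$. The linear functionals of $M_i$ are indexed by functions $\alpha$ with $\int\alpha(x,z)u_i(z)dz=0$ for every $x$. For these,

$$\Big|\iint\psi_l(x)u_i(z)\,\alpha\,\omega\Big|=\Big|\iint\psi_l(x)u_i(z)\,\alpha\,[\omega(x,z)-\omega(x,z_i)]\Big|\le CN^{-1/2}\|\alpha\|.$$

Hence $\|\mathrm{Cov}(h_i,M_i)\|_F^2\le C$. Use (G1), and apply (G2) separately to the centered conditional mean of $h_i$ given $M_i$ and to the residual. Except with probability $2e^{-k}$,

$$\langle h_i,S_ih_i\rangle\le C(\mathrm{tr}\,S_i+k)\le C(\Theta+k).$$

By Markov's inequality, this bound holds for at least half of the $u_i$, except with probability $4e^{-k}$. Summing (A.10) over those $u_i$ gives $\Theta\ge c\ell^2/(\Theta+\ell)$. Thus $\Theta\ge c_1\ell$ for a constant $c_1\le1$ that does not depend on $\ell$. Fix $\ell=\lceil2k/c_1\rceil$.

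Let $\ell_1=C_1\ell$ for a large integer $C_1$. Delete $\ell_1$ columns of $M$. By interlacing and Lemma 3(ii), except with probability $e^{-k}$,

$$\sum_{j\le N-\ell_1}\sigma_j^{-2}\le CN/\ell_1.$$

These singular values contribute at most $C\ell/C_1$ to $\Theta$. Those among the remaining $\ell_1$ that exceed $C_1\eta$ contribute at most $\ell/C_1$. If $C_1$ is large enough, at least $c_1\ell/2\ge k$ singular values must therefore be at most $C_1\eta$. Q.E.D.

The next lemma shows that every approximate null vector of $M$ has a low-frequency component that survives truncation.

**Lemma 7:** Fix $C_2,\varepsilon_1>0$, and let $n^{\varepsilon_1}\le J\le L/2$. Except with probability $Ce^{-k}$, every unit vector $h\in\mathcal P_N$ with $\|Mh\|\le C_2kN^{-1/2}$ satisfies

$$\|P_Jh\|\ge cJ^{r+1/2}n^{-1/2}.$$

*Proof:* Let $\ell=\lfloor J^{1/2}\rfloor$. Let $B_1$ be the restriction of $B$ to a fixed subspace of $\mathcal H$ of codimension $\ell$. The space $\mathcal S=(I-B_1^+B)\mathcal H$ has dimension $\ell$ and is determined by $RG$. Write

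$$F_1=(P_J-P_{\lfloor J/2\rfloor})G=\bar F_1+F_0,$$

where $\bar F_1$ is the conditional mean given $RG$. Except with probability $Ce^{-k}$, all of the following hold:

$$\|G\|\le CN^{1/2},\qquad\|B_1^+\|_F^2\le CN/\ell,\qquad\|\bar F_1\|_F^2\le CkJ/N,$$

$$\|F_0B_1^+\|_F^2\le CkJN/\ell,\qquad\|F_0x\|\ge cJ^{1/2}\|x\|\ \text{ for all }x\in\mathcal S.$$

The first follows from (G2), and the second from Lemma 3(ii). The third and fourth follow from Lemma 5 and (G2). The fifth is Lemma 3(iii), applied conditionally on $RG$ to a $\lceil J/2\rceil\times\ell$ matrix.

Let $h$ be as in the statement. By (A.8), $\|P_Lh\|=o(N^{-1})$. By (A.7), $x_1=B(h-P_Lh)$ has norm at most $CkN^{-1/2}$. We can write

$$h=P_Lh+B_1^+x_1+x;\qquad x\in\mathcal S.$$

Since $\|B_1^+x_1\|\le Ck\ell^{-1/2}=o(1)$, we have $\|x\|=1+o(1)$. Therefore

$$\|F_1h\|\ge cJ^{1/2}-C(k^3J/\ell)^{1/2}-C(kJ/N)^{1/2}-o(1)\ge cJ^{1/2}.$$

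By (A.6), $n^{1/2}\|\Lambda(P_J-P_{\lfloor J/2\rfloor})h\|\ge cJ^{1/2}$. The result follows because $|\lambda_j|\le CJ^{-r}$ for $j>J/2$. Q.E.D.

Now apply Lemma 4 with $D=\lceil2\kappa\bar N\rceil$, omitting the entries involving $V$. This one coupling serves all $N\le D$ and does not depend on $g$. Let $\mathcal F$ be the sigma-field generated by the $(X_i,W_i)$, $\zeta_0$, and $\mathbb G$. Let $\Omega_n\in\mathcal F$ be the event on which the following hold:

- $|\zeta_0|\le n^{1/2}/2$, and the coupling error is at most $D^{-1/2}$.
- For every $N\in[n^\varepsilon,D]$, the corresponding matrix $G$ has norm at most $CN^{1/2}$.
- For all $q\in\mathcal Q_D$,

$$c\|q\|^2\le n^{-1}\sum_iq^\circ(W_i)^2\le C\|q\|^2. \tag{A.11}$$

The sample Gram matrix in (A.11) has mean squared Frobenius error at most $CD^{2+2\tau}/n\to0$. Together with Lemma 4 and (G2), this gives $P(\Omega_n)\to1$.

**Lemma 8:** Let $\mathcal W$ be an $\mathcal F$-measurable, $k$-dimensional subspace of $\mathcal Q_N$, with projection $P_{\mathcal W}$. If $\Omega_n$ occurs and $\|P_Nq\|\le\|q\|/2$ for all $q\in\mathcal W$, then

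$$P_\mu\big[\|P_{\mathcal W}\hat y\|\le c(knv_N/N)^{1/2}\mid\mathcal F\big]\le e^{-k}.$$

*Proof:* Put $N_1=\lceil2\kappa N\rceil$, and condition also on $\zeta_j$ for $j>N_1$. For a unit vector $q\in\mathcal W$,

$$\langle q,\hat y\rangle=\mathbb S[q^\circ(W)U]+\sum_{j>N}\zeta_jj^{-s-1/2}\,\mathbb S[q^\circ(W)\psi_j(X)].$$

This is an affine function of $\vartheta=(U_1,\dots,U_n,\zeta_{N+1},\dots,\zeta_{N_1})$. The coordinates of $\vartheta$ are conditionally independent and have bounded densities.

By (A.11), the coefficients of the $U_i$ have Euclidean norm at least $c$. Lemma 1 gives $\|(P_{N_1}-P_N)q\|\ge1/2$. On $\Omega_n$, the coefficients of the $\zeta_j$ therefore have norm at least

$$N_1^{-s-1/2}\big(cn^{1/2}N^{-r}-CN^{1/2}\big)\ge c(nN^{-a})^{1/2}-o(1).$$

Thus all $k$ singular values of the linear part of $\vartheta\mapsto P_{\mathcal W}\hat y$ are at least $c(1+nN^{-a})^{1/2}=c(nv_N/N)^{1/2}$.

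Theorem 1.1 of Rudelson and Vershynin (2015) states that if a vector has independent coordinates with densities at most $b$, its orthogonal projection onto any $k$-dimensional subspace has density at most $(Cb)^k$. Apply this to the row space of the linear part. A $k$-dimensional ball of radius $tk^{1/2}$ has volume at most $(Ct)^k$. Taking $t$ small proves the lemma. Q.E.D.

**Proposition A.1:** Uniformly over $n^\varepsilon\le N\le\bar N$ and $4\le k\le\log^2n$, the inequalities

$$\min_{J\le N}\|\hat g_{N,J}-g\|\ge c(v_N/k)^{s/a},\qquad\|\tilde g_N-g\|\ge c(nv_N/k)^{1/2}$$

hold on $\Omega_n$, except on an event of $P_\mu$-probability at most $Ce^{-k}$.

*Proof:* Let $J_0=\lceil(k/v_N)^{1/a}\rceil$. This is at least a fixed positive power of $n$, and $J_0\le k^{1/a}N^{1-1/a}+1\le L/2$. Work on $\Omega_n$ and the events of Lemmas 6 and 7, all of which belong to $\mathcal F$. There is a $k$-dimensional subspace of $\mathcal P_N$ on which

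$$\|\hat Mh\|\le CkN^{-1/2}\|h\|,\qquad\|P_{J_0}h\|\ge cJ_0^{r+1/2}n^{-1/2}\|h\|.$$

Hence the $k$ largest singular values of $P_{J_0}\hat M^{-1}$ are at least

$$\sigma_0=cJ_0^{r+1/2}(N/n)^{1/2}/k.$$

Let $\mathcal W\subset\mathcal Q_N$ be spanned by the corresponding right singular vectors. For a unit vector $q\in\mathcal W$, we have $\hat M^*q\in\mathcal P_{J_0}$ and $\|\hat M^*q\|\le1/\sigma_0$. On $\Omega_n$,

$$\|\hat M^*q-n^{1/2}\Lambda P_Nq\|\le CN^{1/2}. \tag{A.12}$$

It follows that

$$\|P_Nq\|\le Cn^{-1/2}(J_0^r/\sigma_0+N^{r+1/2})=o(1).$$

Lemma 8 therefore applies. Except with conditional probability $e^{-k}$,

$$\|P_{J_0}\delta\|\ge\sigma_0\|P_{\mathcal W}\hat y\|\ge cJ_0^{r+1/2}(v_N/k)^{1/2}\ge cJ_0^{-s}.$$

If $J\ge J_0$, then $\|\hat g_{N,J}-g\|\ge\|P_{J_0}\delta\|$. If $J<J_0$, then $\|\hat g_{N,J}-g\|\ge\|g-g_{J_0}\|\ge cJ_0^{-s}$. This proves the first inequality.

For the second, let $\mathcal W$ be spanned by the left singular vectors of $\hat M$ for its $k$ smallest singular values. Then $\|\hat M^*q\|\le CkN^{-1/2}$ for unit vectors $q\in\mathcal W$, and (A.12) again gives $\|P_Nq\|=o(1)$. Since $\|P_{\mathcal W}\hat y\|\le CkN^{-1/2}\|\delta\|$, Lemma 8 completes the proof. Q.E.D.

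**Proof of Theorem 3.1(ii):** Apply Proposition A.1 with $k$ fixed. Let $n\to\infty$, and then let $k\to\infty$. Q.E.D.

**Proof of Theorem 3.2:** Because $s>1$, the choice $N\asymp n^{1/a}$ satisfies $N^{2r+3}/n\to0$. The upper bound follows from Theorem 3.1(i).

Considering $N\ge n^{1/a}$ and $N<n^{1/a}$ separately shows that $v_N\ge n^{-(a-1)/a}$. Thus $v_N^{s/a}\ge d_n$ for every $N$. Take $\varepsilon=(a-1)/a^2$. If $N<n^\varepsilon$, every $\hat g_{N,J}$ has error at least $\|g-g_N\|\ge cd_n$. For the remaining $N$, apply Proposition A.1 with $k$ fixed and then let $k\to\infty$. This proves (i).

For (ii), take $k=\lceil3\log n\rceil$ and sum over $N$. Let $\mathcal E_n$ be the event that the asserted inequality fails. Then $\int P_g(\mathcal E_n\cap\Omega_n)\,d\mu(g)\le Cn^{-2}$. This is summable, so $P_g(\mathcal E_n\cap\Omega_n)\to0$ for $\mu$-almost every $g$. The probability of $\Omega_n$ does not depend on $g$ and tends to 1. Q.E.D.

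**Proof of Theorem 3.3:** Apply Lemma 2 with $N=J$, and put $p=u^\circ/\|u^\circ\|\in\mathcal P_J$ for one of the functions $u$ that it provides. By (A.1), $\|A_J^*p\|\le C\|P_Ju\|$. This proves both bounds on $\sigma_{\min}(A_J)$.

Because $f_{XW}$ is bounded, $E\|(\hat A_J-A_J)^*p\|^2\le CJ/n$. Take $J=\lfloor n^\varepsilon\rfloor$ in case (i), and $J=\lfloor C\log n\rfloor$ with $C$ large in case (ii). Then $\|A_J^*p\|\le n^{-1/2}$, so $\hat\rho_J^{-2}=O_p(J/n)$. Hence $\hat\rho_J^2J^{3.5}/n\to\infty$ in probability, and $P(\hat N\le J)\to1$. Finally, $\|g-g_J\|\ge cJ^{-s}$ for $\mu$-almost every $g$. Q.E.D.

**Proof of Theorem 3.4:** Define $\hat M$, $M$, and $\hat y$ with $\mathcal Q_K$ in place of $\mathcal Q_N$. Since $K^{2r+3}/n\to0$, Lemma 4 and (A.11) apply with $D=K$. Inequality (A.8) remains valid because $\mathcal Q_K\supset\mathcal Q_N$.

Put $\delta=\tilde g_N^K-g_N$. Then $\hat M\delta$ is the projection of $\hat y$ onto the range of $\hat M$ in the inner product given by the inverse sample Gram matrix. By (A.11), with probability approaching 1,

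$$\|\hat M\delta\|\le C\|\hat y\|=O_p(N^{1/2}).$$

Lemmas 3(iii) and 4 give $\sigma_{\min}(\hat M)\ge c_\gamma N^{1/2}$ with probability approaching 1. Hence $\|\delta\|=O_p(1)$. By (A.8),

$$\|P_L\delta\|=O_p(N^{r+1/2}n^{-1/2})=O_p(n^{-s/a}).$$

Take $c_T=1/(2\kappa)$, so that $J\le L$, and add $\|g-g_J\|=O(n^{-s/a})$. Q.E.D.
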